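# The Cost of Rate Guarantees Over Unknown Fading Multiple Access and Broadcast Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A scheduler that knows the fading distribution can deliver any rate vector in the ergodic capacity region, in expectation, from the first block on. We determine how many nats are lost over $T$ blocks when the distribution must be learned. The setting is a scalar Gaussian channel with at least two users, i.i.d. block fading with a known bound on the mean gains, and constraints on expected time averages of rate and power. On the multiple-access channel, the minimax rate deficit is $\Theta(\sqrt T)$. The lower bound holds for one fixed demand vector and independent gains with bounded densities. On the broadcast channel, the minimax deficit is $O(\log T)$ for every fixed demand vector, and its supremum over demand vectors is $(8/27+o(1))\log^3T$. The separation persists when a utility is maximized under guarantees that are feasible with a known margin. A linear utility can then force cumulative error of order $\sqrt T$ in the uplink, whereas every smooth, Lipschitz, nondecreasing concave utility admits error $O(\log^3T)$ in the downlink.**

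***Index Terms*—Fading channels, resource allocation, rate guarantees, minimax bounds, uplink-downlink duality.**

## I. Introduction

The ergodic capacity regions of fading Gaussian multiple-access (uplink) and broadcast (downlink) channels are achieved by closely related water-filling policies [1], [2], and each region can be derived from the other by duality [3]. These policies depend on the fading distribution. Wang and Gao [4] proposed stochastic dual iterations that learn them on-line, maximizing a concave utility under minimum average rate constraints. Their analysis is asymptotic and runs in parallel for the two channels. It leaves open how quickly any scheme can honor the guarantees, and whether the two channels are equally hard.

The closest finite-time results are due to Neely. For general constrained problems satisfying boundedness conditions, the drift-plus-penalty method reaches accuracy $\epsilon$ in $O(1/\epsilon^2)$ blocks, which corresponds to cumulative error $O(\sqrt T)$ [5]. For one link with finitely many states and on-off power, $\Omega(1/\epsilon)$ blocks are necessary, and $O(\epsilon^{-1}\log(1/\epsilon))$ suffice away from the vertices of the rate-power curve [6]. For smooth utilities without average constraints, the optimal cumulative error is of order $\log T$ [7], [8].

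In on-line allocation with hard budgets, logarithmic regret is known under boundedness and growth conditions on the dual problem [9], and degenerate accept/reject problems can have polynomial regret [10], [11]. That polynomial regret arises even when the distribution is known. The loss studied here is zero in that case, so it is entirely a cost of learning.

This paper determines the cost for i.i.d. fading, assuming only a bound on the mean gains.

- In the uplink, the minimax deficit is $\Theta(\sqrt T)$. Thus the generic convergence time $1/\epsilon^2$ cannot be improved for the problem of [4], even with a linear utility and a single strictly feasible guarantee.
- In the downlink, a user with a small demand $R$ need lose only about $2\log^2(1/R)\log(TR)$ nats when $TR$ is large. This holds for every distribution in the class, including those that put the demands on the boundary of the capacity region.
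- The coefficient 2 is optimal. The worst case over demands is $(8/27+o(1))\log^3T$, and it is approached by demands of order $T^{-2/3}$.

Our schedulers re-solve an empirical problem that includes the current state, a device of Kesselheim *et al.* [12]. The downlink converse reduces scheduling to estimation, as in [8], and applies the van Trees inequality [13]. The uplink converse is related to the impossibility of locally unbiased estimation of a nondifferentiable functional [14]. The main new tool is Lemma 5, which bounds, user by user, the broadcast power needed to correct sampling errors in the rates.

Section II gives the models. Sections III and IV treat the multiple-access and broadcast channels, and Section V concludes.

## II. System Models

There are $J\ge2$ users with gain vector $h\in\mathbb R_+^J$. Noise variances and power budgets are normalized to one. Write $r(S):=\sum_{j\in S}r_j$. In state $h$, the multiple-access channel supports rates $r\ge0$ with powers $p\ge0$ if
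$$r(S)\le\log\Big(1+\sum_{j\in S}h_jp_j\Big)\quad\text{for every set }S\text{ of users}.\tag{1}$$
Each user has its own budget. The broadcast channel has a single budget, and superposition coding supports $r$ with total power $p$ if
$$p\ge\Pi_h(r):=\int_0^\infty\big(e^{r(S_z)}-1\big)\,dz,\qquad S_z:=\{j:h_jz<1\}.\tag{2}$$
This is the usual minimum power of the degraded channel [2], written as an integral over noise levels. It is convex in $r$ and is at least $\sum_j(e^{r_j}-1)/h_j$, with $0/0=0$.

A *policy* assigns a supported pair $(r(h),p(h))$ to each state. For a fading law $F$, the region $\mathcal C_F$ consists of the vectors $\mathbb E[r(h)]$ of policies whose mean powers meet the budgets. It is convex and downward closed. Since the supported pairs in each state form a convex set, randomization does not enlarge it. We assume throughout:

(A1) The states $h[1],h[2],\ldots$ are i.i.d. with a law $F\in\mathcal F$, where $\mathcal F$ is the class of all laws with $\mathbb E[h_j]\le G$ for every $j$.

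On either channel, $r_j\le\log(1+h_j)+\log(1+p_j)$, with $p_j=p$ in the downlink. As $\log(1+t)\le\min\{t,\sqrt t\}$, every policy that meets the budgets satisfies
$$\mathbb E[r_j]\le G+1,\qquad\mathbb E[r_j^2]\le2(G+1).\tag{3}$$

A *scheduler* chooses a supported pair $(r[n],p[n])$ from $h[1],\ldots,h[n]$, possibly at random. It knows $J$, $G$, $T$ and the demand vector $\bar R$, but not $F$. Let
$$\bar r:=\frac1T\sum_{n=1}^T\mathbb E\,r[n],\qquad\bar p:=\frac1T\sum_{n=1}^T\mathbb E\,p[n].$$
The *deficit* of user $j$ is $T(\bar R_j-\bar r_j)^+$. The minimax deficits are
$$\Delta_T(\bar R):=\inf\ \sup_{F\in\mathcal F:\ \bar R\in\mathcal C_F}\ \max_jT(\bar R_j-\bar r_j)^+,\qquad\Delta_T:=\sup_{\bar R}\Delta_T(\bar R).$$
The infimum is over schedulers with $\bar p\le1$ under all the indicated laws. The last supremum is over demands that are feasible for some law in $\mathcal F$.

We also consider the utility problem of [4],
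$$U^*:=\sup\{U(x):x\in\mathcal C_F,\ x\ge\bar R\},$$
under the following condition.

(A2) The function $U$ is concave, nondecreasing and $K$-Lipschitz in the maximum norm on $\mathbb R_+^J$, and $\bar R+\sigma\mathbf 1\in\mathcal C_F$ for a known $\sigma>0$.

The *error* of a scheduler that meets the budgets is
$$\mathcal E_T:=T\max\Big\{U^*-U(\bar r),\ \max_j(\bar R_j-\bar r_j)^+\Big\}.$$

*Notation:* Logarithms are natural, $t^+=\max\{t,0\}$, $\log^+t=(\log t)^+$, $\mathbf 1$ is the all-one vector, and $\mathbb I$ is the indicator function. Vector inequalities are componentwise. The empirical law of $h[1],\ldots,h[n]$ is $\hat F_n$. Constants $c,C>0$ may change from line to line and never depend on $F$, $n$ or $T$.

## III. Fading Multiple Access Channel

We first construct a family of laws on which every scheduler is slow, and then give a scheduler that matches the bound.

### A. A Square-Root Converse

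Fix $\rho>0$. Let $u$ and $v$ be independent and uniform on $[3\rho,4\rho]$ and $[\rho,2\rho]$, respectively. Set
$$\lambda_1=\tfrac12\mathbb E[1-e^{-u}],\quad\lambda_2=\tfrac12\mathbb E[1-e^{-v}],\quad R_1=\tfrac12\mathbb E[u],\quad R_2=\tfrac12\mathbb E[v].$$
Under the law $F_q$, the gains are independent. With probability $q$ the block is *strong* and $h_1=\lambda_1e^u$. Otherwise it is *weak* and $h_1$ is uniform on $[0,\lambda_1]$. In both cases $h_2=\lambda_2e^v$. Any further gains are independent copies of $h_2$.

For $q=1/2$, let user 1 send alone at rate $u$ in strong blocks, and user 2 alone at rate $v$ in weak blocks. Each uses mean power one, so $(R_1,R_2,0,\ldots,0)\in\mathcal C_{F_{1/2}}$. Increasing $q$ makes $h_1$ stochastically larger, so this vector is feasible for all $q\ge1/2$.

At $q=1/2$, user 2 must stay out of the strong blocks. At a slightly larger $q$, it needs a share of them. The next theorem shows that a scheduler cannot do both accurately.

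*Theorem 1:* Let $\delta=T^{-1/2}$ and $q_k=e^{k\delta}/(1+e^{k\delta})$. Suppose that, for some $\epsilon\ge0$, one scheduler satisfies
$$\bar r_1+\bar r_2\ge R_1+R_2-2\epsilon,\qquad\bar r_2\ge R_2-\epsilon,\qquad\bar p_1,\bar p_2\le1+\epsilon\tag{4}$$
under $F_{q_k}$ for $k=0,1,2$. Then $\epsilon\ge c(\rho)/\sqrt T$. This holds even if the scheduler sees all $T$ states in advance.

*Proof:* Let $\phi(t)=t-1+e^{-t}$ and $\kappa=e^{-2\rho}-e^{-3\rho}$. Concavity gives $\log(1+s)\le\phi(t)+e^{-t}s$ for every $t$. In a strong block, take $t=u$. Since $r_2\le h_2p_2$ and $e^{-v}-e^{-u}\ge\kappa$, (1) gives
$$r_1+r_2\le\phi(u)+\lambda_1p_1+\lambda_2p_2-\kappa r_2.$$
In a weak block, take $t=v$ to obtain
$$r_1+r_2\le\phi(v)+\lambda_1p_1+\lambda_2p_2,\qquad r_2\le\phi(v)+\lambda_2p_2.$$
By construction, $\frac12\mathbb E\phi(u)+\lambda_1=R_1$ and $\frac12\mathbb E\phi(v)+\lambda_2=R_2$. Also $\lambda_1+\lambda_2\le1$ and $\mathbb E[\phi(u)-\phi(v)]\le2\rho$.

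Let $A=T^{-1}\sum_nr_2[n]\,\mathbb I(\text{block }n\text{ is strong})$ and $\theta_k=q_k-1/2$. Averaging the inequalities under $F_{q_k}$ gives
$$\bar r_1+\bar r_2\le R_1+R_2+2\rho\theta_k+\epsilon-\kappa\mathbb E_kA,\qquad\bar r_2-\mathbb E_kA\le R_2-\phi(\rho)\theta_k+\epsilon.$$
With (4), this yields
$$\phi(\rho)\theta_k-2\epsilon\le\mathbb E_kA\le(3\epsilon+2\rho\theta_k)/\kappa.\tag{5}$$

Let $N$ count the strong blocks, and let $\Lambda(t)=\log((1+e^t)/2)$. Relative to $q_0$, the $T$ states have likelihood $f_k=\exp(k\delta N-T\Lambda(k\delta))$. Since $\Lambda''\le1/4$, we have $f_1\le e^{1/8}\sqrt{f_0f_2}$. As $A\ge0$, the Cauchy–Schwarz inequality gives
$$\mathbb E_1A\le e^{1/8}\sqrt{\mathbb E_0A\cdot\mathbb E_2A}.$$
Now $\theta_0=0$, $\theta_1\ge\delta/5$ and $\theta_2\le\delta/2$. With $t=\epsilon/\delta$, (5) therefore implies
$$\phi(\rho)/5-2t\le e^{1/8}\kappa^{-1}\sqrt{3t(3t+\rho)}.$$
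This fails for all $t$ below a positive constant that depends only on $\rho$. ∎

### B. A Matching Scheduler

Suppose that a policy is computed from $\hat F_n$ and then applied to $h[n]$. Given $\hat F_n$, the state $h[n]$ has law $\hat F_n$. Hence *the conditional mean rates and powers in block $n$ equal the empirical rates and powers of that policy* [12]. Both of our schedulers use this fact. Ties are broken by a fixed measurable function of $\hat F_n$.

Under (A2), put $M=1+K(G+1)/\sigma$ and
$$V(y):=U(y)-M\sum_j(\bar R_j-y_j)^+.$$
For the guarantees alone, put $U=0$ and $M=1$, and require only $\bar R\in\mathcal C_F$.

**Algorithm 1** Empirical utility maximization

1) In block $n$, find a policy attaining $\hat V_n:=\max\{V(y):y\in\mathcal C_{\hat F_n}\}$.
2) Apply it to $h[n]$.

*Lemma 1:* On either channel, Algorithm 1 meets the budgets and has $\mathcal E_T\le\sum_{n\le T}(U^*-\mathbb E\hat V_n)$.

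*Proof:* The budgets hold in expectation in every block, so $\bar r\in\mathcal C_F$. Jensen's inequality gives $V(\bar r)\ge T^{-1}\sum_n\mathbb E\hat V_n$. Let $d=\max_j(\bar R_j-\bar r_j)^+$. Since $V\le U$, it suffices to show that $V(\bar r)\le U^*-d$.

This is immediate for $U=0$. Under (A2), move $\bar r$ a fraction $d/(d+\sigma)$ of the way to $\bar R+\sigma\mathbf 1$. The new point lies in $\mathcal C_F$ and meets all demands. By (3), $U(\bar r)\le U^*+K(G+1)d/\sigma$, and the choice of $M$ completes the proof. ∎

The next lemma needs no peak power constraint. Its proof is in Appendix A.

*Lemma 2:* On the multiple-access channel, for each $x\in\mathcal C_F$ there is a random $y\in\mathcal C_{\hat F_n}$ with $\mathbb E(x_j-y_j)^+\le(\sqrt{G+1}+2)\sqrt{2/n}$ for all $j$.

*Theorem 2:* On the multiple-access channel, under (A1):

(a) $\Delta_T=\Theta(\sqrt T)$, and the lower bound holds at a demand vector that does not depend on $T$.

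(b) Under (A2), Algorithm 1 has $\mathcal E_T\le C\sqrt T$. For $U(x)=x_1+x_2$, there are fixed $\bar R$ and $\sigma$ such that any scheduler meeting the budgets under the three laws of Theorem 1 has $\mathcal E_T\ge c\sqrt T$ under one of them. These laws satisfy (A1) and (A2) for a suitable fixed $\rho$.

*Proof:* The function $V$ is nondecreasing and Lipschitz, and $V(x)=U(x)$ for $x\ge\bar R$. Lemma 2 thus gives $\mathbb E\hat V_n\ge U^*-C/\sqrt n$, and Lemma 1 gives both upper bounds.

For the lower bounds, take $\rho$ so small that all gains under $F_q$ are at most $G$. Part (a) follows from Theorem 1 with $\bar R=(R_1,R_2,0,\ldots,0)$.

For part (b), take $\bar R=(0,R_2,0,\ldots,0)$. User 2 alone can attain $\mathbb E\log((1+e^v)/2)>R_2$, and every other user alone can attain a positive rate. By convexity, (A2) holds with one $\sigma>0$ for all $q\ge1/2$. Since $U^*\ge R_1+R_2$, an error of at most $T\epsilon$ implies (4). ∎

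## IV. Fading Broadcast Channel

In the downlink, one user's shortfall can be repaired with power saved on another. We show that the cost of such repairs is of second order, uniformly in the law.

### A. Water Levels and the Cost of Repair

Let $P_F(x)$ be the infimum of the mean power over policies with mean rates $x$. The following standard description of the optimal policy is proved for general laws in Appendix B.

*Lemma 3:* Let $x>0$, and let each $h_j$ be positive with positive probability. There are $\nu>0$ and a policy $r(h)$ with mean $x$ that maximizes $\nu\cdot r-\Pi_h(r)$ over $r\ge0$ in almost every state. It attains $P_F(x)$, the vector $\nu$ is a subgradient of $P_F$ at $x$, and
$$\int_0^{1/h_j}e^{r(S_z)}\,dz=\nu_j\quad\text{whenever }r_j(h)>0.\tag{6}$$

Fix $x\in\mathcal C_F$ with $x>0$, together with this policy. For $\eta\in(0,1/4]$ and a large constant $B$, define
$$L_j:=(2+\eta)\log\frac B{x_j},\qquad a_j:=\frac{L_j}{(1-\eta)x_j}.\tag{7}$$
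Call user $j$ *admitted* in block $n$ if $nx_j\ge BL_j^2$. By (3), increasing $B$ makes every $L_j$ arbitrarily large, and likewise every $n$ at which a user is admitted.

Let $s(h)=\sum_jr_j(h)$ and $\tilde r_j=r_j\,\mathbb I(s\le L_j)$. Denote the averages of $r_j$, $\tilde r_j$ and $\Pi_h(r)$ under $\hat F_n$ by $X_j$, $\tilde X_j$ and $Y$. Define the event
$$\mathcal G_j:=\{\tilde X_j\ge(1-\eta)x_j,\ \ X_j-\tilde X_j\le x_j/2\}.$$
The following estimates are proved in Appendix C.

*Lemma 4:* If $B\ge B_0(J,G,\eta)$, then $x_j\le G\nu_j$ and
$$\mathbb E\,e^{t(x_j-X_j)}\le\exp\frac{(1+\eta)t^2L_jx_j}{2n}\qquad\text{for all }t\ge0.\tag{8}$$
If user $j$ is admitted, then also $\Pr(\mathcal G_j^c)\le n^{-4}$.

*Lemma 5:* Given the sample, let $\mathcal S$ be any set of users for which $\mathcal G_j$ holds, and let $y_j\ge x_j/2$ for $j\in\mathcal S$. Some policy has empirical rate $y_j$ for each $j\in\mathcal S$ and empirical power at most
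$$Y+\sum_{j\in\mathcal S}\frac{\nu_j}{a_j}\Big(e^{a_j(y_j-X_j)}-1\Big).\tag{9}$$

*Proof:* Let $w_j(h)=\tilde r_j(h)/L_j$. If $w_j>0$, then $w_j\le r_j/s$, so $\sum_jw_j\le1$ in every state. For $j\in\mathcal S$, the empirical mean $W_j=\tilde X_j/L_j$ is at least $1/a_j$.

Put $u_j=(y_j-X_j)/W_j$ for $j\in\mathcal S$, and $u_j=0$ otherwise. For $j\in\mathcal S$ we have $y_j\ge X_j-\tilde X_j$, and hence $u_j\ge-L_j$. The rates $r_j'=r_j+w_ju_j$ are therefore nonnegative, and they have the required empirical means.

For every set $S$, convexity of the exponential gives
$$\exp\Big(\sum_{j\in S}w_ju_j\Big)-1\le\sum_{j\in S}w_j(e^{u_j}-1).$$
Take $S=S_z$, multiply by $e^{r(S_z)}$ and integrate over $z$. By (6),
$$\Pi_h(r')\le\Pi_h(r)+\sum_j\nu_jw_j(h)(e^{u_j}-1).$$
The empirical power is thus at most $Y+\sum_{j\in\mathcal S}\nu_jW_j(e^{(y_j-X_j)/W_j}-1)$. For every real $d$, the function $W\mapsto W(e^{d/W}-1)$ is nonincreasing on $W>0$. Replacing $W_j$ by $1/a_j$ gives (9). ∎

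### B. Meeting the Guarantees Without the Fading Law

Discard users with zero demand, and use (7) with $x=\bar R$. These quantities do not depend on $F$.

**Algorithm 2** Empirical power minimization with rate back-off

1) In block $n$, set $y_j[n]=\bar R_j-(\frac12+2\eta)L_j^2/n$ if user $j$ is admitted, and $y_j[n]=0$ otherwise.
2) Find a policy $r'$ minimizing
$$\mathbb E_{\hat F_n}[\Pi_h(r')]+n^2\sum_j\big(y_j[n]-\mathbb E_{\hat F_n}[r_j']\big)^+.\tag{10}$$
3) Apply it to $h[n]$ with power $\Pi_{h[n]}(r')$.

*Theorem 3:* Fix $\eta\in(0,1/4]$ and a sufficiently large $B=B(J,G,\eta)$. Under (A1), if $\bar R\in\mathcal C_F$, Algorithm 2 has $\mathbb E\,p[n]\le P_F(\bar R)\le1$ in every block. For every $T$, the deficit of a user with $\bar R_j>0$ is at most
$$(2+\eta)^2\log^2\Big(\frac B{\bar R_j}\Big)\Big[\Big(\frac12+2\eta\Big)\log^+(T\bar R_j)+2B\Big].\tag{11}$$

*Proof:* An admitted user has $y_j[n]\ge x_j-x_j/B\ge x_j/2$. Let $Z_j=e^{a_j(y_j[n]-X_j)}$. By (8),
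$$\mathbb EZ_j\le\exp\Big(-\frac{a_jL_j^2}{2n}\Big[1+4\eta-\frac{1+\eta}{1-\eta}\Big]\Big)\le e^{-a_j/n}\le1-\frac{a_j}{2n}.$$
Here the bracket is at least $\eta$, and large $B$ ensures $\eta L_j^2\ge2$ and $a_j\le n$.

Apply Lemma 5 to the admitted users for which $\mathcal G_j$ holds. Each other admitted user adds at most $n^2x_j\le Gn^2\nu_j$ to the penalty. Also $\mathbb E[(Z_j-1)\mathbb I(\mathcal G_j)]\le\mathbb EZ_j-1+n^{-4}$. The expected minimum of (10) is therefore at most
$$P_F(\bar R)+\sum_{j\text{ admitted}}\nu_j\Big[-\frac1{2n}+n^{-4}\Big(\frac1{a_j}+Gn^2\Big)\Big]\le P_F(\bar R).$$
The last step holds because $1/a_j\le G+1$ and $n$ is large whenever a user is admitted.

Both terms of (10) are nonnegative. Hence $\mathbb E\,p[n]\le P_F(\bar R)$ and $\mathbb E\,r_j[n]\ge y_j[n]-n^{-2}$. The blocks before admission cost user $j$ at most $BL_j^2$ nats. Admission implies $n\ge\max\{1,1/\bar R_j\}$, so the later blocks cost at most
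$$\big(\tfrac12+2\eta\big)L_j^2\big(1+\log^+(T\bar R_j)\big)+2.$$
Adding the two costs gives (11). ∎

### C. A Converse With the Same Constant

*Theorem 4:* Fix $\eta\in(0,1/4]$. For $0<x\le x_0(G,\eta)$ and $\bar R=(x,x/\eta^3,0,\ldots,0)$, the broadcast channel has, for every $T$,
$$\Delta_T(\bar R)\ge2e^{-10\eta}\log^2\Big(\frac1x\Big)\log\Big(1+\frac{\eta^2Tx}{80\log^3(1/x)}\Big).\tag{12}$$

*Proof:* We construct laws that all place $\bar R$ on the boundary. User 2 absorbs changes in the power needs of user 1 while revealing little about them.

*1) The laws:* Let $L=2\log(1/x)$ and $f(\ell)=(e^\ell-1)/\ell=\int_0^1e^{\ell t}dt$. Choose $\omega_1+\omega_2=1$ with $\omega_1/\omega_2=\eta^2$, and set $H_j=\bar R_jf(L)/\omega_j$. For $|\theta|\le\eta$, put $\ell_1=L+\theta$ and define $\ell_2$ by
$$\omega_1f(\ell_1)+\omega_2f(\ell_2)=f(L).\tag{13}$$
Since $0<f''<f'$, implicit differentiation gives $|\ell_2'|\le\eta^2e^{|\ell_1-\ell_2|}$. Continuing from $\ell_2(0)=L$, we get $|\ell_2-L|\le\eta$ and $|\ell_2'|\le2\eta^2$ on the whole interval.

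Under $F_\theta$, for $j=1,2$, user $j$ has gain $H_j$ and all other gains are zero with probability $q_j=\bar R_j/\ell_j$. With the remaining probability, all gains are zero. Serving user $j$ at rate $\ell_j$ in its state delivers $\bar R$, and by (13) the mean power is exactly one. The mean gains $q_jH_j$ are $O(L^{-2})$ for fixed $\eta$, so $F_\theta\in\mathcal F$ for small $x$.

*2) Reduction to estimation:* Let $\psi(t)=e^t-1-t$ and $\nu_j=e^{\ell_j}/H_j$. Then $\nu_2/\nu_1=\eta e^{\ell_2-\ell_1}\le2\eta$. In the state of user $j$, rate $r_j$ requires power
$$\frac{e^{r_j}-1}{H_j}=\frac{e^{\ell_j}-1}{H_j}+\nu_j(r_j-\ell_j)+\nu_j\psi(r_j-\ell_j).$$
In the other states, $r_j=0$.

Consider a scheduler that meets the budget and has deficits at most $\Delta$ under every $F_\theta$. Let $\xi_n$ be the rate that it would give user 1 if that user's state occurred in block $n$. This rate depends only on the first $n-1$ states and the scheduler's randomness. Summing the power identity in expectation, and dropping the nonnegative $\psi$ term of user 2, gives
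$$(\nu_1+\nu_2)\Delta\ge\nu_1q_1\sum_{n=1}^T\mathbb E_\theta\psi(\xi_n-\ell_1).\tag{14}$$
Let $\hat\theta_n$ be the projection of $\xi_n-L$ onto $[-\eta,\eta]$. The function $\psi$ is monotone on each side of zero, and $\psi(t)\ge e^{-|t|}t^2/2$. Also $q_1\ge x/((1+\eta)L)$. Thus
$$(1+2\eta)\Delta\ge\frac{e^{-2\eta}x}{2(1+\eta)L}\sum_{n=1}^T\mathbb E_\theta(\hat\theta_n-\theta)^2.\tag{15}$$

*3) The estimation bound:* For small $x$, the Fisher information of one state satisfies
$$\sum_{j=1}^2\frac{q_j'^2}{q_j}+\frac{(q_1'+q_2')^2}{1-q_1-q_2}\le\frac{\sum_jq_j(\ell_j'/\ell_j)^2}{1-q_1-q_2}\le I:=\frac{(1+5\eta)x}{L^3}.$$
Give $\theta$ the prior density $\eta^{-1}\cos^2(\pi\theta/(2\eta))$, whose Fisher information is $\pi^2/\eta^2$. The van Trees inequality [13] states that the Bayes mean squared error is at least the reciprocal of the sum of the prior information and the mean sample information. The prior average of the sum in (15) is therefore at least
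$$\sum_{n=1}^T\frac1{(n-1)I+\pi^2/\eta^2}\ge\frac1I\log\Big(1+\frac{\eta^2TI}{\pi^2}\Big).$$
Substitution gives (12), since $(1+\eta)(1+2\eta)(1+5\eta)\le e^{8\eta}$ and $8\pi^2<80$. ∎

*Corollary 1:* Under (A1), for every fixed $J\ge2$ and $G>0$, the broadcast channel has
$$\lim_{T\to\infty}\frac{\Delta_T}{\log^3T}=\frac8{27}.$$
For each fixed demand vector, $\Delta_T(\bar R)=O(\log T)$. This order is attained by the vectors of Theorem 4.

*Proof:* A user with $\bar R_j\le1/T$ has deficit at most one. For any other user, the inequality of arithmetic and geometric means gives
$$\log^2(B/\bar R_j)\log(T\bar R_j)\le\tfrac4{27}\log^3(BT).$$
By (11), the upper limit is at most $\frac4{27}(2+\eta)^2(\frac12+2\eta)$. Taking $x=T^{-2/3}$ in (12) shows that the lower limit is at least $\frac8{27}e^{-10\eta}$. Let $\eta\to0$. The statements for fixed demands follow directly from (11) and (12). ∎

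### D. Utility Maximization With Rate Guarantees

Lemma 5 also gives the downlink counterpart of Theorem 2(b). The proof is in Appendix D.

*Theorem 5:* Assume (A1) and (A2), and let $\nabla U$ be $K$-Lipschitz. On the broadcast channel, Algorithm 1 has $\mathcal E_T\le C\log^3(2T)$, where $C$ depends only on $J,G,K,\sigma$. If $\bar R>0$, then $\mathcal E_T\le C'\log(2T)$, where $C'$ depends also on $\min_j\bar R_j$.

### E. Discussions

*1) Duality:* In each state, the broadcast region with power $p$ is the union of the regions (1) with $\sum_jp_j=p$ [3]. Theorems 3–5 therefore also hold for an uplink with a pooled budget. The square-root loss comes from the separate budgets.

*2) Stochastic Dual Iterations:* Theorem 1 allows the budgets to be exceeded, and its laws have continuous distribution functions. It thus applies to the iterations of [4] with any stepsizes. The geometric speed that the ensemble iteration of [4] can have with known statistics cannot carry over, uniformly on these laws, to any scheme that must learn them.

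*3) Scope:* The converses are worst-case statements and make no claim about a prescribed family such as Rayleigh fading. The laws of Theorem 4 are discrete, with rare strong states. The upper bounds use independence across blocks, and both algorithms solve a convex program whose size grows with $n$. Theorem 5 does not cover nondifferentiable utilities, and we do not claim that its exponent is optimal.

## V. Conclusion

For i.i.d. fading with bounded mean gains and constraints in expectation, uplink-downlink duality does not extend to the cost of learning. In the worst case, a rate guarantee costs $\Theta(\sqrt T)$ nats on the multiple-access channel and $(8/27+o(1))\log^3T$ nats on the broadcast channel. Explicit schedulers attain the first order and approach the second constant, without knowing the horizon.

## Appendix

### A. Proof of Lemma 2

Take a policy $(r,p)$ that delivers $x$ within the budgets. Fix $j$, and let $g_\alpha=p_j/(1+\alpha p_j)$, with empirical mean $\hat g_\alpha$. Let $\alpha_j\in[0,1]$ be the least $\alpha$ with $\hat g_\alpha\le1$.

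For every $j$, replace $p_j$ by $g_{\alpha_j}$ and $r_j$ by $(r_j-\log(1+\alpha_jp_j))^+$. The right side of (1) decreases by at most $\sum_{j\in S}\log(1+\alpha_jp_j)$. Applying this to the users of $S$ whose new rates are positive shows that (1) still holds. The new empirical rate vector $y$ thus lies in $\mathcal C_{\hat F_n}$. The empirical rate of user $j$ has decreased by at most
$$\mathbb E_{\hat F_n}\log(1+\alpha_jp_j)=\int_0^1\hat g_\alpha\,\mathbb I(\hat g_\alpha>1)\,d\alpha.$$

For $\alpha\in(0,1]$, let $m=\mathbb Eg_\alpha$. Jensen's inequality gives $m\le1/(1+\alpha)$, so $1-m\ge\alpha/2$. From $\alpha g_\alpha^2\le p_j-g_\alpha$ we get $\mathbb Eg_\alpha^2\le(1-m)/\alpha$. If $\hat g_\alpha>1$, then $1<\hat g_\alpha\le(\hat g_\alpha-m)/(1-m)$. Therefore
$$\mathbb E[\hat g_\alpha\,\mathbb I(\hat g_\alpha>1)]\le\frac{\mathbb Eg_\alpha^2}{n(1-m)^2}\le\frac2{n\alpha^2}.$$
The left side is also at most one, so its integral over $\alpha$ is at most $2\sqrt{2/n}$. By (3), the original empirical rate differs from $x_j$ by at most $\sqrt{2(G+1)/n}$ in mean absolute value. Adding the two bounds proves the lemma. ∎

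### B. Proof of Lemma 3

Let $D_h(\nu)=\max_{r\ge0}\{\nu\cdot r-\Pi_h(r)\}$ for $\nu\in\mathbb R^J$. Since $\Pi_h(r)\ge\sum_jr_j^2/(2h_j)$, we have $0\le D_h(\nu)\le\sum_jh_j\nu_j^2/2$. Thus $D=\mathbb ED_h$ is finite and convex.

Serving each user at a constant rate whenever its gain exceeds a small threshold shows that the convex function $P_F$ is finite on $\mathbb R_+^J$. It is therefore bounded near $x$. For all $y\ge0$,
$$\nu\cdot x-D(\nu)\le\nu\cdot(x-y)+P_F(y).$$
Taking $y$ at a small fixed distance from $x$ in the direction of $\nu$ shows that the left side tends to $-\infty$ as $\|\nu\|\to\infty$. It has a maximizer $\nu$, at which $x\in\partial D(\nu)$.

For finite convex functions that are integrable at every point, each subgradient of the expectation is the expectation of a measurable selection of subgradients [15]. The set $\partial D_h(\nu)$ consists of the maximizing rate vectors, so this gives the policy $r(h)$.

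Comparing it state by state with any policy of mean $y$ gives $P_F(y)\ge\mathbb E\Pi_h(r)+\nu\cdot(y-x)$. This proves attainment and the subgradient property. Equation (6) is the first-order condition in $r_j$. It implies $\nu_j>0$ because $x_j>0$. ∎

### C. Proof of Lemma 4

When $r_j>0$, (6) implies $e^{r_j}\le h_j\nu_j$ and $e^s\le\nu_j\max_ih_i$. Hence
$$x_j\le G\nu_j,\qquad\mathbb E[e^s\,\mathbb I(r_j>0)]\le JG\nu_j.\tag{16}$$
By (6), setting $r_j$ to zero saves power $\nu_j(1-e^{-r_j})$. Thus $\mathbb E[1-e^{-r_j}]\le1/\nu_j$. For any $\ell\ge0$,
$$r_j\le(1+\ell)(1-e^{-r_j})+e^{r_j-\ell}\,\mathbb I(r_j>0),$$
because the two terms bound $\min\{r_j,\ell\}$ and $(r_j-\ell)^+$, respectively. Taking expectations with $\ell=\log(1+G\nu_j^2)$ gives
$$x_j\nu_j\le2+\log(1+G\nu_j^2).$$
Together with $x_j\le G+1$, this yields $\nu_j\le Cx_j^{-1-\eta/2}$, with $C$ independent of $B$.

Let $m_j=e^{-L_j}\mathbb E[e^s\,\mathbb I(r_j>0)]$. Since $L_je^{-L_j}\le C(x_j/B)^{2+\eta/2}$, (16) gives, for large $B$,
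$$L_jm_j\le Cx_j/B^2\le\eta x_j/4.$$
Put $\tau_j=r_j-\tilde r_j$. For $s\ge L_j\ge2$, each of $s/L_j$, $(s/L_j)^2$ and $e^{s/L_j-1}$ is at most $e^{s-L_j}$. Consequently,
$$\mathbb E\tau_j\le\frac{\eta x_j}4,\qquad\mathbb E\tau_j^2\le\frac{\eta L_jx_j}4,\qquad\mathbb Ee^{\tau_j/L_j}\le1+em_j\le e^{x_j/(4L_j)}.\tag{17}$$
Also $\mathbb E\tilde r_j^2\le L_jx_j$, so $\mathbb Er_j^2\le(1+\eta)L_jx_j$.

For a nonnegative variable $W$ with sample mean $\hat W$, the inequality $e^{-w}\le1-w+w^2/2$ gives the standard bound
$$\mathbb Ee^{t(\mathbb EW-\hat W)}\le\exp\big(t^2\,\mathbb EW^2/(2n)\big),\qquad t\ge0.$$
With $W=r_j$, this proves (8). Chernoff's bound with $W=\tilde r_j$, and with the last estimate of (17), gives
$$\Pr(\mathcal G_j^c)\le e^{-9\eta^2nx_j/(32L_j)}+e^{-nx_j/(4L_j)}\le2e^{-\eta^2nx_j/(4L_j)}.$$

For an admitted user, let $\beta=nx_j/L_j^2\ge B$. Then $n=\beta L_j^2/x_j\le e^{\beta+3L_j}$. When $B$ is large, both $\beta$ and $L_j$ are large, and
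$$2e^{-\eta^2\beta L_j/4}\le e^{-4(\beta+3L_j)}\le n^{-4}.$$
This completes the proof. ∎

### D. Proof of Theorem 5

Any feasible point can be made positive by mixing it slightly with $\bar R+\sigma\mathbf 1$. It can then be scaled up until $P_F=1$, since $P_F$ is continuous on the open orthant. Hence $U^*$ is the supremum of $U(x)$ over $x>0$ with $x\ge\bar R$ and $P_F(x)=1$. Fix such an $x$, and use Section IV-A with $\eta=1/4$. The constants below do not depend on $x$.

The subgradient inequality at $\bar R+\sigma\mathbf 1$ gives $\nu\cdot(x-\bar R)\ge\sigma\sum_j\nu_j$. Choose $k$ to maximize $\nu_k(x_k-\bar R_k)$. By (3),
$$x_k-\bar R_k\ge\sigma/J,\qquad\nu_j/\nu_k\le C\quad\text{for all }j.$$
In particular, $a_k\le C$, and user $k$ is admitted for all $n\ge C$. This user will absorb the sampling errors of the others.

Fix such an $n$. For admitted $j\ne k$, let $b_j=2L_j^2/n$, $y_j=x_j-b_j\ge x_j/2$ and $Z_j=e^{a_j(y_j-X_j)}$. For users that are not admitted, let $y_j=0$. Taking $t=2a_j$ in (8) gives
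$$\mathbb EZ_j^2\le\exp\big(-2a_j[b_j-5L_j^2/(3n)]\big)\le1.$$
Thus $\mathbb EZ_j\le1$. Jensen's inequality gives $\mathbb EZ_j\ge1-a_jb_j$, so
$$\mathbb E(Z_j-1)^2/a_j^2\le2b_j/a_j=3L_jx_j/n\le C/n.$$
Define
$$\Xi=\frac1{\nu_k}\Big[Y-1+\sum_{j\ne k\text{ admitted}}\frac{\nu_j}{a_j}(Z_j-1)\Big].$$
We have $\mathbb EY=1$ and $0\le\Pi_h(r)\le\nu\cdot r$. With (3), it follows that $\mathbb E\Xi\le0$ and $\mathbb E\Xi^2\le C/n$.

Set $y_k=X_k-\Xi-a_k\Xi^2$. Let $\mathcal G$ be the event that $\mathcal G_j$ holds for all admitted users and that
$$a_k|\Xi|\le\tfrac12,\qquad|X_k-x_k|+2|\Xi|\le\frac\sigma{2J}.$$
Lemma 4 and Chebyshev's inequality give $\Pr(\mathcal G^c)\le C/n$.

On $\mathcal G$, we have $y_k\ge\max\{\bar R_k,x_k/2\}$. Since $e^{-t-t^2}\le1-t$ for $|t|\le1/2$, the term of user $k$ in (9) is at most $-\nu_k\Xi$. The total in (9), taken over the admitted users, is then at most one. Hence $y\in\mathcal C_{\hat F_n}$.

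Let $d=X_k-x_k-\Xi$, so that $\mathbb Ed\ge0$ and $\mathbb Ed^2\le C/n$. On $\mathcal G$, smoothness of $U$ and the Lipschitz property of $V$ give
$$\hat V_n\ge V(y)\ge U(x)+\partial_kU(x)\,d-C(d^2+\Xi^2)-C\sum_{j\ne k}(x_j-y_j).$$
Here $0\le\partial_kU(x)\le K$, and the Cauchy–Schwarz inequality gives $\mathbb E[d\,\mathbb I(\mathcal G)]\ge-C/n$. Off $\mathcal G$, we use $\hat V_n\ge V(0)\ge U(x)-C$. Therefore
$$U(x)-\mathbb E\hat V_n\le\frac Cn+C\sum_{j\ne k}(x_j-y_j).$$
The boundedly many blocks before user $k$ is admitted contribute at most $C$ in total.

As in the proof of Theorem 3, the sum of $x_j-y_j$ over $n\le T$ is at most
$$\min\big\{Tx_j,\ L_j^2\big(B+2+2\log^+(Tx_j)\big)\big\}.$$
This is at most $C\log^3(2T)$. It is at most $C'\log(2T)$ if $x_j\ge\min_i\bar R_i>0$. Summing over $n$, taking the supremum over $x$ and applying Lemma 1 completes the proof. ∎

## References

[1] D. Tse and S. V. Hanly, "Multiaccess fading channels—Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, pp. 2796–2815, 1998.

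[2] L. Li and A. J. Goldsmith, "Capacity and optimal resource allocation for fading broadcast channels—Part I: Ergodic capacity," *IEEE Trans. Inf. Theory*, vol. 47, no. 3, pp. 1083–1102, 2001.

[3] N. Jindal, S. Vishwanath, and A. J. Goldsmith, "On the duality of Gaussian multiple-access and broadcast channels," *IEEE Trans. Inf. Theory*, vol. 50, no. 5, pp. 768–783, 2004.

[4] X. Wang and N. Gao, "Stochastic resource allocation over fading multiple access and broadcast channels," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[5] M. J. Neely, "A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs," arXiv:1412.0791, 2014.

[6] M. J. Neely, "Energy-aware wireless scheduling with near optimal backlog and convergence time tradeoffs," arXiv:1411.4740, 2014.

[7] M. J. Neely, "Optimal convergence and adaptation for utility optimal opportunistic scheduling," arXiv:1710.01342, 2017.

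[8] M. J. Neely, "A converse result on convergence time for opportunistic wireless scheduling," arXiv:2001.01031, 2020.

[9] W. Ma, Y. Cao, D. H. K. Tsang, and D. Xia, "Optimal regularized online allocation by adaptive re-solving," arXiv:2209.00399, 2022.

[10] O. Besbes, Y. Kanoria, and A. Kumar, "Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances," *Oper. Res.*, 2024.

[11] J. Zhang, "Online resource allocation with continuous random consumption: Regret under degeneracy," arXiv:2607.02196, 2026.

[12] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking, "Primal beats dual on online packing LPs in the random-order model," in *Proc. ACM STOC*, 2014.

[13] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[14] K. Hirano and J. R. Porter, "Impossibility results for nondifferentiable functionals," *Econometrica*, vol. 80, no. 4, pp. 1769–1790, 2012.

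[15] D. P. Bertsekas, "Stochastic optimization problems with nondifferentiable cost functionals," *J. Optim. Theory Appl.*, vol. 12, no. 2, pp. 218–231, 1973.
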